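# Logarithmic-time Schedules Attain the Bayes Cross-Entropy in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers for language models are ranked by the number of tokens they need to reach a given cross-entropy. Can a momentum method be unbeatable by this measure? We show that it can, for an infinite-dimensional softmax model of next-token prediction whose Hilberg exponent $\beta$ exceeds $1/2$.

We study DANA-Avg, which combines damped logarithmic-time momentum with weight-decay $\omega/t$ toward the running average of the iterates. It stores three vectors, takes one ordinary gradient per token, and does not know the training horizon. Its excess cross-entropy after $t$ tokens is $(1+o(1))\frac12\operatorname{Tr}[H(tH+\omega)^{-1}]\asymp t^{\beta-1}$, where $H$ is the Fisher information. No predictor has a smaller leading term, whatever its memory, compute or number of passes.

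The main step is a global stability theorem for damped momentum on the non-quadratic loss, with an effective learning rate that tends to infinity. For Gaussian features, we also show that methods with a bounded effective learning rate miss the optimum.

## 1 Introduction

Scaling laws describe the loss of a language model as an irreducible term plus a power of the training budget [3]. Ferbach et al. [1] found that placing momentum and weight-decay on logarithmic-time schedules gives compute multipliers of up to $1.4$ over AdamW. The fitted exponents barely move, so the gain lies in the coefficient of the power law.

Their motivation is Hilberg's law [4]: the excess entropy per token of natural language decays like $t^{\beta-1}$, with $\beta\approx0.88$ [5]. They present this link as speculative, and the theory behind their damping schedule concerns quadratic losses [2]. It is therefore open whether damped momentum is stable on cross-entropy, and how much a better optimizer could still gain.

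We address both questions for a softmax model on fixed features, using the following algorithm.

> **Algorithm 1: DANA-Avg**
>
> **Require:** $\omega>0$, $\kappa\in(1/2,1)$, and $\theta_1=w_0=m_0=0$. Let $L_t=(1+\log t)^{1/4}$.
>
> **Schedules:** $\ \beta_1(t)=1-\dfrac{L_t^3}{L_t^3+t},\quad \lambda_t=\dfrac\omega t,\quad \alpha_t=t^{1-\kappa},\quad \gamma_t=\dfrac{L_t^2}{\alpha_t}$.
>
> **For** $t=1,2,\dots$
> 1. $g_t=\nabla\ell(\theta_t;x_t,y_t)$
> 2. $G_t=g_t+\lambda_t(\theta_t-w_{t-1})$
> 3. $m_t=\beta_1(t)m_{t-1}+(1-\beta_1(t))G_t$
> 4. $\theta_{t+1}=\theta_t-\gamma_t(G_t+\alpha_tm_t)$
> 5. $w_t=w_{t-1}+(\theta_t-w_{t-1})/t$, and predict with $w_t$.

Lines 3 and 4 are the DANA update of [1, 2], with its constant $\delta$ replaced by the slowly growing $L_t^3$. Two further choices matter:

1. **Weight-decay is centered at the running average.** Summed over time, it equals the gradient of a Gaussian prior penalty at $w_t$.
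2. **The effective learning rate $\gamma_t\alpha_t$ grows while $\gamma_t$ shrinks polynomially.** Damped momentum lets these two rates move in opposite directions.

We prove that **DANA-Avg matches the best possible predictor, including the leading coefficient, along a single run** (Theorem 3.3). In this model, preconditioning, repeated passes and exact Bayesian inference cannot save any fixed fraction of the tokens.

**Related Work.** In fixed dimension, averaged SGD and several variance-reduced methods are asymptotically efficient [6–8]. Those results apply once every direction has been learned. Under a power law that never happens, since partly learned directions carry a constant share of the loss at all times. Infinite-dimensional analyses of SGD and momentum mostly give rates for least squares [2, 9, 12–14].

The closest work beyond quadratics is by Chen, Ding and Fang [15], who accelerate single-pass generalized linear prediction with a two-loop method. They require a uniform lower bound on the curvature of the loss, and their statistical term contains its condition number. We know of no published result in which a one-pass, linear-memory method attains the Bayes cross-entropy in infinite dimension. Appendix A has further references.

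## 2 Problem Set-up

**Model.** A context has a feature vector $x\in\ell^2$ and is followed by a token $y\in\{0,\dots,V\}$. A parameter $\theta\in\mathcal H=(\ell^2)^V$ produces logits $\theta x\in\mathbb R^V$. Let $e_0=0$ and let $e_1,\dots,e_V$ be the standard basis. Set

$$
\Lambda(z)=\log\Big(1+\sum_{i}\exp z_i\Big),\qquad \ell(\theta;x,y)=-\log P_\theta(y|x)=\Lambda(\theta x)-\langle e_y,\theta x\rangle .
$$

**Features.** The $x_t$ are i.i.d. Their second moment $\Sigma=\mathbb E\,x\otimes x$ is injective, with eigenvalues

$$\nu_j\asymp j^{-1/\beta},\qquad 0<\beta<1 .$$

For every $q\ge2$ we assume $\|\langle v,x\rangle\|_q\le C_q\|\langle v,x\rangle\|_2$ for all $v\in\ell^2$, where $\|\cdot\|_q$ is the $L^q$ norm. Gaussian features qualify. The algorithm does not know $\Sigma$.

We let $\Sigma$ act on each row of $\theta$. We write $|v|$ for the norm of $\mathcal H$, and $|v|_A^2=\langle v,Av\rangle$.

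**Source.** The true parameter $\theta^*$ has independent $N(0,1/\omega)$ coordinates and is independent of the features. Almost surely it lies in the completion $\mathcal H_\Sigma$ of $\mathcal H$ under $|\cdot|_\Sigma$, so its logits are well defined. Tokens are drawn as $y_t\sim P_{\theta^*}(\cdot|x_t)$.

**Loss.** The excess cross-entropy of a conditional distribution $Q$ is

$$f(Q)=\mathbb E_x\operatorname{KL}\big(P_{\theta^*}(\cdot|x)\,\|\,Q(\cdot|x)\big).$$

We write $f(\theta)=f(P_\theta)$, $H(\theta)=\nabla^2f(\theta)$ and $H=H(\theta^*)$. Our benchmark is

$$
\sigma_t=\tfrac12\operatorname{Tr}\big[H(tH+\omega)^{-1}\big]\asymp t^{\beta-1}.
$$

Theorem 3.3 shows that $\sigma_t$ is the optimal excess loss per token. Thus $\beta$ is both the Hilberg exponent of this source and its spectral dimension in the sense of [1].

## 3 Building DANA-Avg

### 3.1 Log-time weight-decay recovers the prior

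Line 5 gives $\lambda_t(\theta_t-w_{t-1})=\omega(w_t-w_{t-1})$. Hence

$$
R_t:=\sum_{s\le t}G_s=\sum_{s\le t}g_s+\omega w_t. \tag{1}
$$

Let $\xi_s^*=\nabla\ell(\theta^*;x_s,y_s)$. If $g_s$ were equal to its linearization $H(\theta_s-\theta^*)+\xi^*_s$, then $R_t$ would be the linearized gradient of the negative log-posterior at $w_t$. It would vanish at

$$
w_t^*=(tH+\omega)^{-1}\Big(tH\theta^*-\sum_{s\le t}\xi_s^*\Big). \tag{2}
$$

The error of $w_t^*$ has order $t^{-(1-\beta)/2}$. To bring $w_t$ closer than this to $w_t^*$, we need two things. The residual $R_t$ must be negligible. The linearization error must also be negligible, which holds if the average of $f(\theta_s)$ is $o(t^{-(1-\beta)/2})$.

### 3.2 Scheduling momentum: the need for a growing effective learning rate

A method has *effective learning rate at most $\Gamma$* if its iterates and its output $\theta_{T+1}$ satisfy

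$$
\theta_t=-\sum_{s<t}h_{t,s}\nabla\ell(\theta_s;x_s,y_s),\qquad |h_{t,s}|\le\Gamma,
$$

for deterministic scalars that may depend on $T$. This class contains SGD with any bounded learning-rate schedule. It allows shrinkage by weight-decay, heavy-ball or Nesterov momentum with fixed $\beta_1$, and any convex averaging of the iterates.

**Theorem 3.1 (Bounded effective learning rates fall short).** *Let the features be centered Gaussian and let $\beta>1/2$. For each $\Gamma$ there is $c>0$ such that every method with effective learning rate at most $\Gamma$ satisfies*

$$\liminf_{T\to\infty}\ \mathbb P\big(f(\theta_{T+1})\ge(1+c)\sigma_T\big)>0 .$$

The optimum (2) weights a token by $1/(Th+\omega)$ in a direction of curvature $h$. A bounded method has too little time to give its most recent tokens these direction-dependent weights.

### 3.3 Damping: stability on cross-entropy

The usual convex analysis bounds the noise floor by a multiple of the effective learning rate. Here that bound diverges. The next theorem shows that the loss nevertheless decays, with no projection, clipping or warm start.

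**Theorem 3.2 (Stability).** *Let $\beta\in(0,1)$, $\kappa\in(1/2,1)$, and*

$$0<a<a_0:=\min\{1-\kappa,\ (2\kappa-1)(1-\beta)\}.$$

*For almost every $\theta^*$, Algorithm 1 satisfies*

$$\frac1T\sum_{t\le T}\mathbb E[f(\theta_t)\mid\theta^*]=O(T^{-a}).$$

Most gradient noise lies in directions of high curvature, where the direct gradient term in line 4 dissipates it. We show that this remains true while the Hessian changes along the trajectory. The proof subtracts the linear response to noise on short windows and controls the remainder by convexity.

### 3.4 Summary of the main result

Section 3.1 calls for $a_0>(1-\beta)/2$. This determines the following range of $\kappa$.

> **Theorem 3.3 (Bayes optimality).** *Let $\frac12<\beta<1$ and $\frac34<\kappa<\frac{1+\beta}2$. Under the joint law of $\theta^*$ and the data:*
>
> 1. *$f(w_t)/\sigma_t\to1$ in probability.*
> 2. *For any predictors $Q_t$ computed from the first $t$ samples, and any $\varepsilon>0$, we have $\mathbb P\big(f(Q_t)\le(1-\varepsilon)\sigma_t\big)\to0$.*
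> 3. *The cumulative excess loss satisfies*
> $$\sum_{t\le n}f(w_t)=(1+o_{\mathbb P}(1))\,\tfrac12\log\det(I+nH/\omega)\asymp n^\beta .$$
> *For any predictors, $\sum_{t\le n}f(Q_t)$ is at least $1-o_{\mathbb P}(1)$ times this quantity.*

The competitors may know $\omega$ and the feature distribution, and they need not be softmax models. The posterior predictive distribution is one of them. For $\beta=0.88$, the admissible range is $0.75<\kappa<0.94$.

**Conclusions & Limitations.** On this source, log-time momentum and log-time weight-decay reach the information-theoretic limit at the cost per token of SGD. The features are fixed and light-tailed, so the result does not cover feature learning or sparse embeddings. The algorithm omits ADana's second-moment normalization, and $\omega$ must match the prior. Our bound on the distance to $w_t^*$ gains only a power of $\log t$ over the statistical error.

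The range of $\kappa$ is sufficient, and we do not claim it is necessary. Optimality for $\beta\le1/2$ remains open. Since $\gamma_t$ decays, these results neither prove nor refute the stability threshold $\kappa\ge\beta$ conjectured in [1].

## Appendix Overview

**Appendix A** discusses further work and the origin of the techniques. **Appendix B** collects properties of the loss and rewrites the algorithm. **Appendix C** proves Theorem 3.2. **Appendix D** shows that $w_t$ tracks $w_t^*$. **Appendix E** proves Theorem 3.3. **Appendix F** proves Theorem 3.1.

## A Additional Related Work

**Momentum and non-quadratic losses.** Damped acceleration for least squares goes back to [10, 11]. Bach and Moulines [16] observed that constant-step averaged SGD is biased on non-quadratic losses, and corrected it with online Newton steps. Dieuleveut and Bach [9] listed the extension of their infinite-dimensional results to logistic regression as an open direction. Rates for batch estimators with such losses appear in [17], and scaling laws for SGD in multiclass logistic regression in [18]. Log-determinants are known to bound the regret of Gaussian process prediction [19].

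**Techniques.** For a quadratic, the average gradient is the gradient at the average iterate. This fact underlies [6] and implicit gradient transport [20]. Regularization centered at past iterates appears in [21]. Subtracting the linear response to noise is the device of Da Prato and Debussche [22]. The sequence $z_t$ below is the usual auxiliary sequence of accelerated methods. Our lower bound uses the integration by parts behind the van Trees inequality [23].

## B Preliminaries

Appendices B–D are conditional on $\theta^*$. Constants may depend on $\theta^*$ and the fixed parameters, but not on time. Let $\mathcal F_t$ be generated by $\theta^*$ and the samples before step $t$. Let $|\cdot|_*$ be the norm dual to $|\cdot|_\Sigma$, so that $|v|_\Sigma\lesssim|v|\lesssim|v|_*$. Put

$$[v]=\min\{|v|_\Sigma,1\},\qquad \psi(v)=[v]\,|v|_\Sigma\ \ge[v]^2 .$$

Treating $|v|_\Sigma\le1$ and $|v|_\Sigma>1$ separately gives

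$$
b\,|v|_\Sigma\le c\,\psi(v)+b^2/c\qquad(0\le b\le c). \tag{3}
$$

### B.1 Geometry of the loss

Let $\xi_t=g_t-\nabla f(\theta_t)$.

**Lemma B.1.** *For $\theta,\theta',v\in\mathcal H_\Sigma$:*

*(a) $H(\theta)\preceq\Sigma$, $\ |\nabla f(\theta)-\nabla f(\theta')|_*\lesssim[\theta-\theta']$, and $|(H(\theta)-H(\theta'))v|_*\lesssim[\theta-\theta']\,|v|_\Sigma$.*

*(b) With $c(\theta)=\exp(-C(1+|\theta|_\Sigma))$,*

$$H(\theta)\succeq c(\theta)\Sigma,\qquad\langle\nabla f(\theta+v)-\nabla f(\theta),v\rangle\ge c(\theta)\psi(v),\qquad f(\theta^*+v)\ge c(\theta^*)\psi(v).$$

*(c) Given $\mathcal F_t$, the vectors $\xi_t,\xi_t^*$ are centered and $\operatorname{Cov}\xi^*_t=H$. For every bounded $\mathcal F_t$-measurable operator $B$, conditionally on $\mathcal F_t$,*

$$\|B\xi_t\|_q^2+\|B\xi_t^*\|_q^2\le C_q\operatorname{Tr}(B\Sigma B^\top),\qquad\|B(\xi_t-\xi_t^*)\|_2^2\lesssim f(\theta_t)\operatorname{Tr}(B\Sigma B^\top).$$

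*Proof.* The first three derivatives of $\Lambda$ are bounded, and $\nabla^2\Lambda\preceq I$. Hölder's inequality and the moment assumption give (a).

For (b), $\nabla^2\Lambda(z)$ is the covariance of $e_y$. It dominates $P(0)\operatorname{diag}(P(1),\dots,P(V))\succeq c\exp(-4|z|)I$. By Cauchy–Schwarz and Markov's inequality, the event $|\theta x|>C|\theta|_\Sigma$ carries at most half of $\mathbb E|vx|^2$ when $C$ is large. This proves the first bound. The other two follow by integrating it along the initial part of the segment, up to $\Sigma$-length one.

For (c), we have $g_t=(\nabla\Lambda(\theta_tx_t)-e_{y_t})\otimes x_t$. Hence

$$|\langle g_t,v\rangle|+|\langle \xi^*_t,v\rangle|\lesssim|vx_t|,\qquad|\langle g_t-\xi^*_t,v\rangle|\lesssim\min\{1,|(\theta_t-\theta^*)x_t|\}\,|vx_t| .$$

Apply the moment assumption and (b), then sum over an orthonormal basis using Minkowski's inequality. Finally, $\operatorname{Cov}\xi_t^*=\mathbb E[\nabla^2\Lambda(\theta^*x)\otimes xx^\top]=H$. ∎

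In particular, $f$ is Lipschitz and $H\asymp\Sigma$. We will repeatedly use $\sum_j\min\{\tau\nu_j,1\}\asymp\tau^\beta$ for $\tau\ge1$.

Let $v$ be the truncation of $\theta^*$ to the first $\lceil T^\beta\rceil$ eigendirections of $\Sigma$. By the strong law of large numbers, for almost every $\theta^*$ and all $T\ge1$,

$$
|v|^2\lesssim T^\beta,\qquad f(v)\le|v-\theta^*|_\Sigma^2\lesssim T^{\beta-1}. \tag{4}
$$

### B.2 An equivalent formulation

Let $b_t=1-\beta_1(t)$. For large $t$ define

$$
1-\mu_t=(1-b_{t+1})\frac{\gamma_{t+1}b_t}{\gamma_tb_{t+1}},\quad r_t=\alpha_tb_t+\mu_t,\quad\tau_t=\frac{\gamma_t}{r_t},\quad\vartheta_t=\frac{r_t}{\mu_t},\quad K_t=\gamma_t\vartheta_t .
$$

We often drop the time index. These sequences satisfy

$$
\mu\sim L^3/t,\quad r\sim L^3t^{-\kappa},\quad\tau\sim t^{2\kappa-1}/L,\quad K\sim L^2,\quad r\gamma\sim L^5/t,\quad\lambda\tau\le\gamma^2 .
$$

Each is a logarithmico-exponential function of $t$. So one of order $t^{c+o(1)}$ has consecutive ratios $1+(c+o(1))/t$.

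Set $u_t=-(\gamma_t/b_t)(1-b_t)m_{t-1}$ and $p_t=\theta_t-u_t$. Since $u_t-\gamma_tG_t=-(\gamma_t/b_t)m_t$, lines 3 and 4 become

$$
u_t^+=u_t-\gamma G_t,\qquad p_{t+1}=p_t+ru_t^+,\qquad u_{t+1}=(1-\mu)u_t^+ . \tag{5}
$$

Here $G_t=\nabla f(p_t+u_t)+\xi_t+d_t$, with $d_t=\lambda_t(\theta_t-w_{t-1})$. Since $r+\vartheta(1-\mu)=\vartheta$, the sequence $z_t=p_t+\vartheta_tu_t$ satisfies

$$
z_t^+=z_t-K_tG_t,\qquad z_{t+1}=z_t^++(\vartheta_{t+1}-\vartheta_t)u_{t+1}. \tag{6}
$$

## C Proof of Stability

Define

$$
k_t=\frac{|u_t|^2}{\tau_t},\qquad\mathcal E_t=f(p_t)+\frac{k_t}2,\qquad D_t=\frac{\lambda_t}2|p_t-w_{t-1}|^2,\qquad Y_t=\mathcal E_t+D_t .
$$

Throughout, $t$ is large. Then $k_{t+1}\le(1-\mu)|u_t^+|^2/\tau_t$, and

$$
|d_t|^2\le4\lambda Y_t,\qquad r|d_t||u_t|\lesssim\sqrt{r\gamma\lambda}\;Y_t\lesssim\mu L^{-1/2}Y_t . \tag{7}
$$

### C.1 One step

**Lemma C.1.** *Pathwise,*

$$
\mathcal E_{t+1}\le\mathcal E_t-\tfrac\mu4k_t-r\langle\xi_t+d_t,u_t\rangle+CY_t/t+C\mu L^2(1+|x_t|^2), \tag{8}
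$$

$$
D_{t+1}\le D_t+r\langle d_t,u_t\rangle+CY_t/t+Ct^{-4/3}|x_t|^2 . \tag{9}
$$

*Proof.* Since $f$ is Lipschitz and convex, and $r\le1$,

$$f(p+ru^+)\le f(p+ru)+Cr\gamma|G|\le f(p)+r\langle\nabla f(p+u),u\rangle+Cr\gamma|G| .$$

Also,

$$\frac{|u^+|^2}{2\tau}=\frac k2-r\langle G,u\rangle+\frac{r\gamma}2|G|^2,\qquad\frac{|u^+|^2}\tau\ge\frac k2-r\gamma|G|^2 .$$

Adding, and using $|G|^2\lesssim|x|^2+\lambda Y$ and $r\gamma\sim\mu L^2$, gives (8).

For (9), let $v=p_t-w_{t-1}$. Then $p_{t+1}-w_t=(1-\frac1t)v+(r-\frac1t)u-r\gamma G$. Expanding the square gives

$$
D_{t+1}\le D_t+\lambda r\langle v,u\rangle+\lambda r^2|u|^2+C\lambda|v||u|/t+\lambda r\gamma|v||G|+\lambda r^2\gamma^2|G|^2 .
$$

The second and third terms sum to at most $r\langle d,u\rangle$. The fourth is $O(Y/t)$. The last two are $O(r\gamma\sqrt\lambda\,(D+|G|^2))$, and $r\gamma\sqrt\lambda\le t^{-4/3}$. ∎

The sum of (8) and (9) is

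$$
Y_{t+1}\le(1+C/t)Y_t-\tfrac\mu4k_t-r\langle\xi_t,u_t\rangle+C\mu L^2(1+|x_t|^2). \tag{10}
$$

Hence $\mathbb EY_t$ grows at most polynomially. The next lemma replaces the noise level $L^2$ in (10) by $t^{-a}$.

### C.2 One window

Let $n=\lceil r_t^{-1}\log^2t\rceil=o(t)$. Let $N=N(t)$ be the minimum of $n$ and an independent geometric variable on $\{1,2,\dots\}$ with parameter $r_t$. Then $\mathbb EN\sim1/r_t$, and every schedule is constant on $[t,t+n]$ up to a factor $1+o(1)$.

**Lemma C.2.** *For $a<a_0$ and all large $t$,*

$$
\mathbb EY_{t+N}-\mathbb EY_t\le\mu_t\,\mathbb E\sum_{s=t}^{t+N-1}\Big(-\frac{k_s}5+CL_t^{-1/2}(Y_s+Y_t)+t^{-a}\Big).
$$

*Proof.* We argue conditionally on $\mathcal F_t$. If $Y_t>L_t^3$, then $L_t^2\le Y_t/L_t$ and the claim follows by summing (10). So assume $Y_t\le L_t^3$.

**Step 1: the linear response.** Freeze the Hessian at $H_0=H(p_t)$. Starting from $\zeta_t=\chi_t=0$, define

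$$
\zeta_s^+=\zeta_s-\gamma_s(H_0\zeta_s+\xi_s),\qquad\chi_{s+1}=\chi_s+r_s\zeta_s^+,\qquad\zeta_{s+1}=(1-\mu_s)\zeta_s^+ .
$$

Put $\eta^2=\gamma^2+\gamma\tau^{\beta-1}$ and fix a small $\varepsilon>0$. Let $\mathcal G$ be the event that, for all $s\in[t,t+n]$,

$$
Y_s\le2L_t^3,\qquad|\zeta_s|_\Sigma^2\le t^\varepsilon\gamma,\qquad|\zeta_s|^2/\tau+|\chi_s|_\Sigma^2\le t^\varepsilon\eta^2 .
$$

We claim that $\mathbb P(\mathcal G^c)$ decays faster than every power of $t$, uniformly in the history.

For the first condition, stop (10) when $Y_s$ first exceeds $2L_t^3$. By Burkholder's inequality, the maximum of the stopped martingale has $L^q$ norm $O(r\sqrt{n\tau L^3})=\sqrt\gamma\,t^{o(1)}$. The other positive increments sum to $O(\mu nL^3)=t^{\kappa-1+o(1)}$ in $L^q$. Both are polynomially small, so Markov's inequality applies for every $q$.

By Lemma B.1(b), every point within $\Sigma$-distance one of $\{f\le2L_t^3\}$ has $c(\cdot)\ge c_0:=\exp(-CL_t^3)=t^{-o(1)}$. In particular $c_0\Sigma\preceq H_0\preceq\Sigma$.

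Consider an eigendirection of $H_0$ with eigenvalue $h$. The coefficient of $\xi_j$ in $\zeta_s$ is $O(\gamma\exp(-\gamma h(s-j)/2))$. Its coefficient in $\chi_s$ is $O(r\min\{\gamma n,1/h\})$. Since $\gamma n\asymp\tau\log^2t$, Burkholder's inequality and Lemma B.1(c) give the following bounds in every $L^q$, up to factors $t^{o(1)}$:

$$
|\zeta_s|_\Sigma^2\lesssim\gamma\operatorname{Tr}H_0,\qquad|\zeta_s|^2\lesssim\gamma\sum_h\min\{\tau h,1\}\lesssim\gamma\tau^\beta,\qquad|\chi_s|^2_\Sigma\lesssim r\sum_h\min\{\tau h,1\}^2\lesssim\gamma\tau^{\beta-1}.
$$

This proves the claim.

In Steps 2 and 3 we work on $\mathcal G$ and write $X\lessapprox X'$ for $X\le t^{C\varepsilon}X'$. Thus $c_0^{-1},L,rn\lessapprox1$. The quantities $\gamma$, $\eta$ and $r\sqrt\tau$ are polynomially small. We take $\varepsilon$ small enough that they, and $\sqrt\gamma$, remain $o(c_0)$ after multiplication by $t^{C\varepsilon}$.

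**Step 2: the remainder dissipates.** Let $\tilde u=u-\zeta$ and $\tilde p=p-\chi$. These obey (5) with $G$ replaced by

$$
\tilde G=\nabla f(\tilde p+\tilde u)+\varrho+d,\qquad\varrho=\nabla f(\tilde p+\tilde u+\chi+\zeta)-\nabla f(\tilde p+\tilde u)-H_0\zeta .
$$

The noise $\xi$ has cancelled. With $Z_s=[\tilde p_s-p_t]$, Lemma B.1(a) gives

$$
|\varrho|_*\lesssim|\chi|_\Sigma+|\zeta|_\Sigma\big(|\zeta|_\Sigma+[\tilde u]+Z\big)\lessapprox\eta+\sqrt\gamma\,\big([\tilde u]+Z\big). \tag{11}
$$

Also $|\tilde G|\lessapprox1$ and $|\tilde u|\lessapprox\sqrt\tau$.

Let $\tilde{\mathcal E}=f(\tilde p)+|\tilde u|^2/(2\tau)$, so that $\tilde{\mathcal E}_t=\mathcal E_t$. Expanding $f$ to second order and using $H(\cdot)\preceq\Sigma$,

$$
\tilde{\mathcal E}_{s+1}-\tilde{\mathcal E}_s\le-r\langle\tilde G-\nabla f(\tilde p),\tilde u\rangle+\frac{r\gamma}2|\tilde G-\nabla f(\tilde p)|^2+\frac{r^2}2|\tilde u^+|_\Sigma^2-\frac\mu{2\tau}|\tilde u^+|^2 .
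$$

We bound the four terms in order.

- By Lemma B.1(b), the first is at most $-c_0r\psi(\tilde u)+r|\varrho|_*|\tilde u|_\Sigma+r|d||u|+r|d||\zeta|$. By (11) and (3), $|\varrho|_*|\tilde u|_\Sigma\le\frac{c_0}4\psi(\tilde u)+t^{C\varepsilon}(\eta^2+\gamma Z^2)$. The term $r|d||u|$ is bounded in (7), and $|d||\zeta|\lessapprox\sqrt{\lambda\tau}\,\eta\lesssim\eta^2$.
- The second is $\lessapprox r\gamma\psi(\tilde u)+r\eta^2$, by Lemma B.1(a), (11) and $|d|^2\lessapprox\lambda$.
- The third is $\lessapprox r\cdot r\sqrt\tau\,\psi(\tilde u)+r\eta^2$, because $|v|_\Sigma^2=\psi(v)\max\{1,|v|_\Sigma\}$.
- The fourth is at most $-\mu k/4+t^{C\varepsilon}r\eta^2$, because $u=\tilde u^++\gamma\tilde G+\zeta$ and $\mu\le\min\{r,\gamma\}$.

Therefore

$$
\tilde{\mathcal E}_{s+1}-\tilde{\mathcal E}_s\le-\tfrac{c_0}2r\psi(\tilde u_s)-\tfrac\mu4k_s+C\mu L^{-1/2}Y_s+t^{C\varepsilon}r(\eta^2+\gamma Z_s^2).
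$$

Let $\Psi=r_t\sum_{j=t}^{t+N-1}\psi(\tilde u_j)$. We have $|\tilde p_s-p_t|_\Sigma\lessapprox\gamma+r\sum_{j=t}^{s-1}|\tilde u_j|_\Sigma$. The terms with $|\tilde u_j|_\Sigma\le1$ contribute $O(\sqrt{rn\Psi})$ by Cauchy–Schwarz. The others contribute $O(\Psi)$. Since $Z_s\le1$, for $s\le t+N$ we obtain

$$
Z_s+r\sum_{j=t}^{s-1}[\tilde u_j]\lessapprox\sqrt\Psi+\eta . \tag{12}
$$

The terms $\gamma Z_s^2$ can thus be absorbed when we sum over the window:

$$
\tilde{\mathcal E}_{t+N}\le\mathcal E_t-\tfrac{c_0}3\Psi+\mu_t\sum_{s=t}^{t+N-1}\Big(-\frac{k_s}5+CL^{-1/2}Y_s\Big)+t^{C\varepsilon}\eta^2 . \tag{13}
$$

**Step 3: restoring the response.** Let $s=t+N$ and $J=(I+\tau_sH_0)^{-1}$. Since $I=J+\tau_sH_0J$,

$$
\begin{aligned}
\mathcal E_s-\tilde{\mathcal E}_s\le{}&\langle\nabla f(p_t),\chi_s\rangle+CZ_s|\chi_s|_\Sigma+\tfrac12|\chi_s|^2_\Sigma+\frac{|\zeta_s|^2}{2\tau_s}\\
&+\langle\tilde u_s,H_0J\zeta_s\rangle+\frac{\langle\tilde u_s,J\zeta_s\rangle}{\tau_s}.
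\end{aligned}
$$

We have $|J\zeta_s|_{H_0}^2\le|\zeta_s|^2/\tau_s$, so $|J\zeta_s|_\Sigma\lessapprox\eta$. Hence $\langle\tilde u_s,H_0J\zeta_s\rangle\lessapprox\eta|\tilde u_s|_\Sigma$.

For the last term, unroll the recursion:

$$\tilde u_s=U-\sum_{j=t}^{s-1}c_j\gamma_j\big(\tilde G_j-\nabla f(p_t)\big),\qquad c_j\in[0,1],$$

where $U$ is determined by $\mathcal F_t$ and $N$. By Lemma B.1(a) and (11),

$$|\tilde G_j-\nabla f(p_t)-d_j|_*\lessapprox[\tilde u_j]+Z_j+\eta .$$

Moreover $|d_j||J\zeta_s|\lessapprox\eta^2$ and $\gamma/\tau=r$. By (12), the sum over $j$ contributes $\lessapprox\eta(\sqrt\Psi+\eta)$. Applying (3) and Young's inequality,

$$
\mathcal E_s-\tilde{\mathcal E}_s\le\mathcal M+\tfrac{c_0}{10}\big(\Psi+\psi(\tilde u_s)\big)+t^{C\varepsilon}\eta^2, \tag{14}
$$

where $\mathcal M=\langle\nabla f(p_t),\chi_s\rangle+\langle U,J\zeta_s\rangle/\tau_s$.

**Step 4: averaging.** Given $\mathcal F_t$ and $N$, the variable $\mathcal M$ is a fixed linear function of the $\xi_j$, so it has mean zero. For $1\le j<n$ we have $\mathbb P(N=j)\le2r_t\,\mathbb P(N>j)$. The trajectory and $\mathcal G$ are independent of $N$, so averaging over $N$ alone gives

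$$\mathbb E_N\big[\psi(\tilde u_{t+N})\mathbf 1_{N<n}\big]\le2\,\mathbb E_N\Psi .$$

The term $-c_0\Psi/3$ in (13) therefore absorbs the middle term of (14).

The events $\mathcal G^c$ and $\{N=n\}$ contribute less than any power of $t$. Indeed, (10) gives $\sqrt{Y_s}\lesssim\sqrt{Y_t}+\sum_{j=t}^{s-1}(1+|x_j|)$ on the window. All variables involved thus have polynomially bounded second moments, and Cauchy–Schwarz applies.

It remains to add (13), (14) and the sum of (9), using (7). Note that

$$\eta^2=\frac\mu rK(\gamma+\tau^{\beta-1})=\mu_t\,\mathbb EN\cdot t^{-a_0+o(1)} .$$

Also $t^{-4/3}=o(\mu t^{-a})$, since $a_0\le1/3$. Taking $\varepsilon$ small completes the proof. ∎

### C.3 Proof of Theorem 3.2

Let $b=1-\beta-a>0$ and $\pi_t=t^{-b}(1+t/T)^{-P}$. Choose the constant $P$ large enough that all sums below converge. The weights decrease, have consecutive ratios $1+O(1/t)$ uniformly in $T$, and satisfy $\sum\pi_tt^{-a}\lesssim T^\beta$.

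Write $\mathcal S[X]=\sum_{t\ge t_0}\pi_t\mathbb EX_t$. Below, $C$ is independent of $t_0$ and $T$, and $C_0$ may depend on $t_0$. The symbol $\epsilon_0$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in $T$.

**Kinetic energy.** Split time into windows $t_{i+1}=t_i+N_i$, with $N_i$ drawn as $N(t_i)$ independently of the data. A window that has not reached its cap ends at a given time $t$ with conditional probability at most $2r_t$. Caps are reached with superpolynomially small probability. So any $t>t_0$ is an endpoint with probability $O(r_t)$. By the geometric tails, apart from the first window,

$$\mathbb E\sum_iN_i\big(\mathbf 1_{t_i=t}+\mathbf 1_{t_{i+1}=t}\big)\le C .$$

Multiply Lemma C.2 at $t_i$ by $\pi_{t_i}/\mu_{t_i}$ and sum by parts. Across a window this weight changes by $O(N_i\pi_{t_{i+1}}L_{t_{i+1}}^{-3})$. We obtain

$$
\mathcal S[k]\le C_0T^\beta+\epsilon_0\,\mathcal S[Y]. \tag{15}
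$$

**Loss at the iterates.** Take $v$ from (4). Since $\theta=z-(\vartheta-1)u$, equations (5) and (6) give the identity

$$
\langle G,\theta-v\rangle=\frac{|z-v|^2-|z^+-v|^2}{2K}+\frac{\vartheta-1}{2\gamma}\big(|u^+|^2-|u|^2\big)+\frac\gamma2|G|^2 . \tag{16}
$$

Apply $\mathcal S$ to both sides. By (6) and Young's inequality,

$$|z_{t+1}-v|^2\le\Big(1+\frac b{2t}\Big)|z_t^+-v|^2+\frac{CK}{t\mu}k_{t+1}.$$

For large $t$ we have $(1+\frac b{2t})\pi_{t+1}/K_{t+1}\le\pi_t/K_t$. The first term on the right of (16) therefore sums to at most $C_0T^\beta+C\mathcal S[k]$. The second sums to at most $C\mathcal S[k]$, because $|u_t^+|=|u_{t+1}|/(1-\mu)$ and $\vartheta/\gamma=1/(\mu\tau)$. The third sums to at most $CT^\beta+\epsilon_0\mathcal S[Y]$.

On the left, convexity gives $\mathbb E\langle g_t,\theta_t-v\rangle\ge\mathbb Ef(\theta_t)-f(v)$. Moreover,

$$
\begin{aligned}
\langle d_t,\theta_t-v\rangle&=\omega\langle w_t-w_{t-1},w_t-v\rangle+(1-\tfrac1t)\lambda|\theta_t-w_{t-1}|^2\\
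&\ge\tfrac\omega2\big(|w_t-v|^2-|w_{t-1}-v|^2\big)+\tfrac12(D_t-k_t).
\end{aligned}
$$

Since $\pi_t$ decreases, the telescoping part sums to at least $-C_0T^\beta$. Hence

$$
\mathcal S[f(\theta)+D]\le C_0T^\beta+C\mathcal S[k]+\epsilon_0\mathcal S[Y]. \tag{17}
$$

**Closing the estimates.** Since $p+ru=(1-r)p+r\theta$,

$$f(p_{t+1})\le(1-r)f(p_t)+rf(\theta_t)+Cr\gamma|G_t| .$$

Multiply by $\pi_t/r_t$, sum, and use $tr_t\to\infty$ to get

$$\mathcal S[f(p)]\le C_0T^\beta+2\mathcal S[f(\theta)]+\epsilon_0\mathcal S[Y].$$

Together with (15) and (17), this gives $\mathcal S[Y+f(\theta)]\le C_0T^\beta+C\epsilon_0\mathcal S[Y]$. Fix $t_0$ large and absorb the last term, which is finite. Since $\pi_t\gtrsim T^{-b}$ for $t\le T$, we conclude that $\sum_{t\le T}\mathbb Ef(\theta_t)\lesssim T^{b+\beta}=T^{1-a}$. ∎

## D Tracking the Linearized Posterior Mode

Assume the hypotheses of Theorem 3.3 and fix $a\in(\frac{1-\beta}2,a_0)$. Let $A_t=H+\lambda_t$, and write

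$$g_t=H(\theta_t-\theta^*)+n_t+\xi_t .$$

Lemma B.1 gives $|n_t|_*\lesssim\psi(\theta_t-\theta^*)\lesssim f(\theta_t)$. Apply Theorem 3.2 with a slightly larger exponent and the Borel–Cantelli lemma along dyadic times. Then $\sup_tt^{a-1}\sum_{s\le t}|n_s|_*<\infty$ almost surely.

For a constant $M$, replace $n_t$ by zero from the first time that $\sum_{s\le t}|n_s|_*>Mt^{1-a}$. The *truncated run* is Algorithm 1 driven by the displayed formula, with this truncated sequence and the original sequence $\xi_t$. As $M\to\infty$, the probability that the two runs agree at all times tends to one.

**Proposition D.1.** *For each $M$, the truncated run satisfies $\mathbb E|w_T-w_T^*|_{A_T}^2\lesssim T^{\beta-1}/L_T$.*

*Proof.* Let $v_t=A_t^{-1}H\theta^*$. This minimizes $|v-\theta^*|_H^2+\lambda_t|v|^2$, so (4) gives

$$
|v_t|^2\lesssim t^\beta,\qquad|v_t-\theta^*|_H^2\lesssim t^{\beta-1}. \tag{18}
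$$

The resolvent identity gives $|v_{t+1}-v_t|\lesssim t^{\beta/2-1}$. We have

$$G_t=A_t(p_t-v_t+u_t)+F_t,\qquad F_t=\xi_t+n_t-\lambda_tw_{t-1}.$$

By (5), the state $X_t=\big(p_t-v_t,\ (\tau_tA_t)^{-1/2}u_t\big)$ obeys a linear recursion

$$X_{t+1}=\mathcal T_tX_t+\mathcal B_tF_t-(v_{t+1}-v_t,0).$$

Its coefficients are deterministic, and $|\mathcal B_tF|\lesssim\sqrt{r\gamma}\,|F|_{A_t^{-1}}$.

**Step 1: contraction.** Fix an eigenvector of $H$, and let $h\ge\lambda$ be the corresponding eigenvalue of $A_t$. Put $\rho=\sqrt{r\gamma h}$ and $\phi=\gamma h+\mu$. Uniformly in $h$, we have $\phi=o(1)$ and $\rho^2=o(\phi)$. The map $\mathcal T_t$ sends $(\mathsf x,\mathsf y)$ to

$$
\mathsf x'=(1-\rho^2)\mathsf x+\rho(1-\gamma h)\mathsf y,\qquad\mathsf y'=\big(1-\mu+O(1/t)\big)\big((1-\gamma h)\mathsf y-\rho\mathsf x\big).
$$

Expanding, for large $t$,

$$
\mathsf x'^2+\mathsf y'^2-\mathsf x^2-\mathsf y^2\le-\tfrac12\rho^2\mathsf x^2-\tfrac32\phi\mathsf y^2+C\rho\phi|\mathsf{xy}|\le-\phi\mathsf y^2,
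$$

$$
\mathsf x'\mathsf y'-\mathsf{xy}\le-\tfrac12\rho\mathsf x^2+2\rho\mathsf y^2+C\phi|\mathsf{xy}| .
$$

Let $\epsilon=cK\lambda/\rho$ with $c$ a small constant. Since $K\lambda=o(\mu)$ and $\rho^2\ge K\mu\lambda$, we have $\epsilon=o(1)$. Since $\phi/\rho^2\le1/r+1/(K\lambda)$, we have $\epsilon^2\phi\le2c^2K\lambda$.

By Young's inequality, the form $\mathsf x^2+\mathsf y^2+\epsilon\mathsf{xy}$ contracts by a factor $1-c'K\lambda$. The change in $\epsilon$ between steps is $o(1/t)$ and is absorbed. Thus, for large $s$,

$$
\|\mathcal T_{t-1}\cdots\mathcal T_s\|\le C\exp\Big(-c''\sum_{j=s}^{t-1}L_j^2/j\Big).
$$

Summing this kernel against a sequence $s^{c_1}L_s^{c_2}$ gives $O(t/L_t^2)$ times its value at $t$.

**Step 2: size of the state.** Let $W_T=1+\max_{s\le T}\|w_s\|_2/s^{\beta/2}$. For $t\le T+1$, the inputs contribute to $\|X_t\|_2$ as follows.

- The $\xi_s$ are martingale differences with $\mathbb E|\xi_s|^2_{A_s^{-1}}\lesssim s^\beta$. They contribute $O\big((tL^{-2}\cdot r\gamma\,t^\beta)^{1/2}\big)=O(L^{3/2}t^{\beta/2})$.
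- Since $|\lambda w|_{A^{-1}}\le\sqrt\lambda\,|w|$, the averages contribute $O(L^{1/2}W_Tt^{\beta/2})$.
- By partial summation, the truncated $n_s$ contribute $O(L^{5/2}t^{1/2-a})=o(t^{\beta/2})$.
- The drift of $v_t$ and the initial state contribute $O(t^{\beta/2})$.

Hence $\|X_t\|_2\lesssim W_TL_t^{3/2}t^{\beta/2}$.

**Step 3: the residual.** For $t\le T+1$ we have $A_T^{-1}\preceq(T/\omega)I$ and $A_T^{-1}\preceq2(T/t)A_t^{-1}$. Also $z/K=p/K+u/\gamma$ and $\sqrt\tau/\gamma\sim\sqrt t\,L^{-5/2}$. Step 2 and (18) give

$$
\Big\|\frac{A_T^{-1/2}z_t}{K_t}\Big\|_2+\Big\|\frac{A_T^{-1/2}u_t}{\gamma_t}\Big\|_2\lesssim\sqrt T\,W_TL_t^{-1/2}t^{\beta/2}.
$$

By (6), $G_t=(z_t-z_{t+1})/K_t+O(1/t)\,u_{t+1}/\gamma_t$. Sum by parts. The finitely many initial terms contribute $O(\sqrt T)$, so

$$\|A_T^{-1/2}R_T\|_2\lesssim W_TL_T^{-1/2}T^{(1+\beta)/2}.$$

By (1) and (2),

$$TA_T(w_T-w_T^*)=R_T-\sum_{t\le T}n_t-\sum_{t\le T}(\xi_t-\xi_t^*).$$

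In the $A_T^{-1}$ norm, the first sum is $O(T^{1-a})$. By Lemma B.1(c) and Theorem 3.2, the second has $L^2$ norm $O(T^{(1-a+\beta)/2})$. Both are polynomially smaller than $T^{(1+\beta)/2}$. Therefore

$$\|A_T^{1/2}(w_T-w_T^*)\|_2\lesssim W_TL_T^{-1/2}T^{(\beta-1)/2}.$$

Finally, $\|w_T^*\|_2\lesssim T^{\beta/2}$ by (18) and Lemma B.1(c). It follows that $\|w_T\|_2/T^{\beta/2}\le C+CL_T^{-1/2}W_T$. Since $L_T\to\infty$, the sequence $W_T$ is bounded. ∎

## E Proof of Bayes Optimality

Write $B=(tH+\omega)^{-1}$, $\ S=\omega\theta^*+\sum_{s\le t}\xi_s^*$, and $\Delta=\theta^*-w_t^*=BS\in\mathcal H_\Sigma$.

### E.1 The loss of DANA-Avg

Condition on $\theta^*$. Let $\mathsf b_t=\omega^2|B\theta^*|_H^2$, which is $O(t^{\beta-1})$ by (18). The vectors $H^{1/2}B\xi_s^*$ are i.i.d. with covariance $H^2B^2$. This operator has norm at most $t^{-2}$ and trace $O(t^{\beta-2})$. With the fourth-moment bound of Lemma B.1(c),

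$$
\mathbb E|\Delta|_H^2=\mathsf b_t+t\operatorname{Tr}(H^2B^2),\qquad\operatorname{Var}|\Delta|_H^2\lesssim t^{\beta-2}+t^{2\beta-3}=o(\sigma_t^2).
$$

By Proposition D.1, $|w_t-\theta^*|_H^2/\sigma_t$ is uniformly integrable for the truncated run. Lemma B.1(a) gives $|f(\theta^*+v)-\frac12|v|_H^2|\lesssim[v]\,|v|_\Sigma^2$. For the truncated run we therefore have

$$
\mathbb E\Big[\big|f(w_t)-\tfrac12\mathsf b_t-\tfrac t2\operatorname{Tr}(H^2B^2)\big|\ \Big|\ \theta^*\Big]=o(\sigma_t). \tag{19}
$$

We next show that, under the prior,

$$
\mathsf b_t=\omega\operatorname{Tr}(HB^2)+o_{\mathbb P}(\sigma_t). \tag{20}
$$

Some care is needed because $H$ depends on $\theta^*$. Let $\theta^{(j)}$ be the truncation of $\theta^*$ to the first $j$ eigendirections. Put $H'=H(\theta^{(j)})$ and $B'=(tH'+\omega)^{-1}$. Lemma B.1 gives $(1-\epsilon_j)H\preceq H'\preceq(1+\epsilon_j)H$, with $\epsilon_j\to0$ almost surely.

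Since $B-B'=tB(H'-H)B'$, replacing $(H,B)$ by $(H',B')$ changes $\mathsf b_t$ by a factor $1+O(\epsilon_j)$, uniformly in $t$. Comparing eigenvalues gives the same statement for the trace in (20).

Now resample the first $j$ coordinates of $\theta^*$ to obtain $\theta'$, which is independent of $H'$. For fixed $j$, we have $|B'(\theta'-\theta^*)|_{H'}^2=O_{\mathbb P}(1/t)=o_{\mathbb P}(\sigma_t)$. Given $H'$, the Gaussian quadratic form $\omega^2|B'\theta'|^2_{H'}$ has mean $\omega\operatorname{Tr}(H'B'^2)$ and variance $O(t^{\beta-2})$. Letting $t\to\infty$ and then $j\to\infty$ proves (20).

Since $\omega\operatorname{Tr}(HB^2)+t\operatorname{Tr}(H^2B^2)=2\sigma_t$, part 1 follows from (19) and (20) on letting $M\to\infty$. We also record that the original run satisfies

$$
|w_t-w_t^*|_\Sigma^2=o_{\mathbb P}(\sigma_t),\qquad|\Delta|^2_\Sigma+|w_t-\theta^*|_\Sigma^2=O_{\mathbb P}(\sigma_t). \tag{21}
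$$

### E.2 No predictor does better

Let $Q=Q_t$ and $P=P_{w_t}$. Define the squared Hellinger distances

$$\mathsf h(x)^2=\sum_y\Big(\sqrt{Q(y|x)}-\sqrt{P(y|x)}\Big)^2,\qquad\bar{\mathsf h}^2=\mathbb E_x\mathsf h(x)^2 .$$

Part 2 follows from part 1 and the inequality

$$
f(Q_t)\ge f(w_t)+\tfrac14\bar{\mathsf h}^2-o_{\mathbb P}(\sigma_t), \tag{22}
$$

which we now prove.

**Step 1: a pointwise bound.** Fix $x$. Let $\delta=(\theta^*-w_t)x$ and $\varphi(y)=\sqrt{Q(y)/P(y)}-1$. Then $\sum P\varphi^2=\mathsf h^2\le2$ and $\sum P\varphi=-\mathsf h^2/2$. Put

$$\Phi(x)=2\sum_yP(y)\varphi(y)\big(e_y-\nabla\Lambda(w_tx)\big),\qquad\text{so that }|\Phi|\le C\mathsf h .$$

We claim that

$$
\sum_yP_{\theta^*}(y)\log\frac{Q(y)}{P(y)}\le-\tfrac12\mathsf h^2+\langle\Phi,\delta\rangle+C|\delta|^4 .
$$

For $|\delta|\le1$, use $\log(Q/P)\le2\varphi$ and

$$P_{\theta^*}(y)/P(y)=1+\langle e_y-\nabla\Lambda(w_tx),\delta\rangle+O(|\delta|^2).$$

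The left side is then at most $-\mathsf h^2+\langle\Phi,\delta\rangle+C\mathsf h|\delta|^2$, and Young's inequality applies. For $|\delta|>1$, the left side is at most $\operatorname{KL}(P_{\theta^*}\|P)\le|\delta|^2/2$. Since $\mathsf h$ and $\Phi$ are bounded, the claim holds for large $C$.

Integrating over $x$ gives

$$
f(w_t)-f(Q_t)\le-\tfrac12\bar{\mathsf h}^2+\langle\bar\Phi,\theta^*-w_t\rangle+C|\theta^*-w_t|_\Sigma^4 .
$$

Here $\bar\Phi=\mathbb E_x[\Phi(x)\otimes x]$ depends only on the data, and $|\bar\Phi|_*\le C\bar{\mathsf h}$. By (21) and Young's inequality, it remains to show that $\langle\bar\Phi,\Delta\rangle=\bar{\mathsf h}\cdot o_{\mathbb P}(\sqrt{\sigma_t})$.

**Step 2: the remaining error cannot be predicted.** Let $\hat H=H(w_t)$ and $v=(t\hat H+\omega)^{-1}\bar\Phi$. This vector depends only on the data. It has finite dual norm, because $\omega v=\bar\Phi-t\hat Hv$. From $t|v|^2_{\hat H}+\omega|v|^2=\langle\bar\Phi,v\rangle$ and Lemma B.1(b),

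$$
t|v|_\Sigma^2+\omega|v|^2=\bar{\mathsf h}^2\cdot O_{\mathbb P}(1/t). \tag{23}
$$

Since $S=(tH+\omega)\Delta$, Lemma B.1(a), (21) and (23) give

$$
\langle\bar\Phi,\Delta\rangle=\langle v,S\rangle-t\langle(H-\hat H)v,\Delta\rangle=\langle v,S\rangle+\bar{\mathsf h}\cdot O_{\mathbb P}(\sigma_t).
$$

Given the data, the likelihood depends on finitely many linear functionals of the Gaussian $\theta^*$. Work in the finite-dimensional space spanned by these functionals and $v$. There $\langle v,S\rangle$ is the derivative of the negative log-posterior in the direction $v$. By integration by parts, its second moment equals the mean of the second derivative. Hence

$$
\mathbb E\big[\langle v,S\rangle^2\mid\text{data}\big]\le\omega|v|^2+\sum_{s\le t}|vx_s|^2\le\big(1+\|\Xi\|_{\rm HS}\big)\big(t|v|^2_\Sigma+\omega|v|^2\big),
$$

where

$$\Xi=\sum_{s\le t}\big(\tilde x_s\otimes\tilde x_s-\mathbb E\,\tilde x_s\otimes\tilde x_s\big),\qquad\tilde x_s=(t\Sigma+\omega)^{-1/2}x_s .$$

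We have $\mathbb E\|\Xi\|_{\rm HS}^2\le t\,\mathbb E|\tilde x_1|^4\lesssim t^{2\beta-1}$. By (23) and the conditional Markov inequality,

$$\langle v,S\rangle^2=\bar{\mathsf h}^2\cdot O_{\mathbb P}\big(t^{-1}+t^{\beta-3/2}\big)=\bar{\mathsf h}^2\cdot o_{\mathbb P}(\sigma_t).$$

This proves (22), and hence part 2.

### E.3 Cumulative loss

Comparison with an integral gives $\sum_{t\le n}\sigma_t\sim\frac12\log\det(I+nH/\omega)$.

The error in (19) is $o(\sigma_t)$ in conditional $L^1$, so its sum is $o_{\mathbb P}(n^\beta)$. The error in (20), divided by $t^{\beta-1}$, tends to zero in probability and is bounded by a finite function of $\theta^*$. On any event where that bound is at most a fixed constant, it tends to zero in $L^1$. Its sum is therefore also $o_{\mathbb P}(n^\beta)$. Letting $M\to\infty$ gives the first claim of part 3.

By part 2, the uniformly bounded variables $(\sigma_t-f(Q_t))_+/t^{\beta-1}$ tend to zero in $L^1$. Summing gives the second claim and completes the proof of Theorem 3.3. ∎

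## F Proof of the Lower Bound for Bounded Effective Learning Rates

Condition on $\theta^*$ and view $\theta$ as a matrix with $V$ rows. Gaussian integration by parts gives

$$
\nabla f(\theta)=\mathsf C(\theta)\,\theta\Sigma-\mathsf C(\theta^*)\,\theta^*\Sigma,\qquad\mathsf C(\theta)=\mathbb E\,\nabla^2\Lambda(\theta x),\qquad0\prec\mathsf C(\theta)\preceq I. \tag{24}
$$

Differentiating shows that $H$ differs from $H^\circ:v\mapsto\mathsf C(\theta^*)v\Sigma$ by an operator of rank at most $V^2$. Also $H^\circ\asymp\Sigma$.

Choose a constant $R$ such that each of the intervals $[1,R]$ and $[2R,2R^2]$ contains $T\nu_j$ for order $T^\beta$ indices $j$. Let $\Pi$ project onto the eigendirections with $T\nu_j\in[1,2R^2]$.

**Size of the iterates in this band.** By (24), $|\Pi\nabla f(\theta)|\lesssim(|\Pi\theta|+|\Pi\theta^*|)/T$. We also have $|\Pi\theta^*|\lesssim T^{\beta/2}$ and $\|\Pi\xi_s\|_4\lesssim T^{(\beta-1)/2}$. Since $|h_{t,s}|\le\Gamma$, Burkholder's inequality gives

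$$\|\Pi\theta_t\|_4\lesssim T^{\beta/2}+\frac1T\sum_{s<t}\|\Pi\theta_s\|_4 .$$

By Grönwall's inequality, $\|\Pi\theta_t\|_4\lesssim T^{\beta/2}$ for $t\le T+1$. By (18) and Lemma B.1(c), $\|w_T^*\|_4\lesssim T^{\beta/2}$ as well.

**The most recent tokens.** Let $\mathcal I$ consist of the last $\lfloor\varepsilon T\rfloor$ steps. Put $h_s=h_{T+1,s}$ and $B=(TH+\omega)^{-1}$. Then

$$
\Pi(\theta_{T+1}-w_T^*)=U+\sum_{s\in\mathcal I}\Pi(B\xi_s^*-h_s\xi_s)-\sum_{s\in\mathcal I}h_s\Pi\nabla f(\theta_s), \tag{25}
$$

where $U$ is determined before $\mathcal I$. The last sum has $L^2$ norm at most $C\varepsilon T^{\beta/2}$.

The terms of the first sum are martingale differences, orthogonal to $U$. The difference $\xi_s-\xi_s^*$ depends only on $\mathcal F_s$ and $x_s$. Given these, $\xi_s^*$ is centered. Each term therefore has second moment at least $\|\Pi(B-h_s)H^{1/2}\|_{\rm HS}^2$.

Let $B^\circ=(TH^\circ+\omega)^{-1}$. The operator $(B-B^\circ)H^{1/2}$ has rank at most $V^2$ and norm $O(T^{-1/2})$. Since $H^\circ$ commutes with $\Pi$,

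$$
\|\Pi(B^\circ-h_s)H^{1/2}\|^2_{\rm HS}\gtrsim\sum_{\mathsf a}\mathsf a\Big(\frac1{T\mathsf a+\omega}-h_s\Big)^2,
$$

where $\mathsf a$ runs over the eigenvalues of $H^\circ$ in the band.

Fix one eigenvalue of $\mathsf C(\theta^*)$. The two intervals give values of $1/(T\mathsf a+\omega)$ that are separated by a constant. So the sum is $\gtrsim T^{\beta-1}$, whatever the value of $h_s$. From (25),

$$\|\Pi(\theta_{T+1}-w_T^*)\|_2\ge(c\sqrt\varepsilon-C\varepsilon)T^{\beta/2}.$$

Fix $\varepsilon$ small. The fourth-moment bounds and the Paley–Zygmund inequality show that $|\theta_{T+1}-w_T^*|_\Sigma^2\gtrsim T^{\beta-1}$ with conditional probability bounded below.

Run Algorithm 1 on the same data with an admissible $\kappa$. Integrating over $\theta^*$ and using (21), we find $c>0$ such that

$$\liminf_T\ \mathbb P\big(|\theta_{T+1}-w_T|_\Sigma^2\ge cT^{\beta-1}\big)\ge c .$$

**From distance to loss.** Apply (22) with $Q_T=P_{\theta_{T+1}}$, and let $v=\theta_{T+1}-w_T$. The Paley–Zygmund and Markov inequalities show that, with probability bounded below over $x$, both $|vx|\ge|v|_\Sigma/2$ and $|w_Tx|\le C|w_T|_\Sigma$.

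Softmax is a diffeomorphism onto the open simplex. On that event, $\mathsf h(x)^2\ge c'[v]^2$, where $c'>0$ depends only on an upper bound for $|w_T|_\Sigma$. Since $|w_T|_\Sigma=O_{\mathbb P}(1)$, we get $\bar{\mathsf h}^2\ge c''\sigma_T$ with probability bounded below. Inequality (22) and part 1 of Theorem 3.3 now give Theorem 3.1. ∎
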